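# A Complete Characterization of the Relational Models Specified by Finite Statistical Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical knowledge about a relational domain consists of finitely many statements about the frequencies of small substructures. A projective model assigns probabilities to structures of every size. We determine exactly what the former can say about the latter. When auxiliary relations are allowed, a class of ergodic projective models is specified by finitely many rational frequency statements if and only if it is effectively closed. In particular, a single such model can be specified if and only if it is computable. For relations of arity $a\ge2$, statements about $2a$ elements suffice, and this number is optimal. We also show that it is undecidable whether a given rational distribution on three-element structures is the frequency distribution of arbitrarily large structures. Finally, we characterize the models produced by the random worlds method on general signatures: they are exactly the projective families computable from the second Turing jump.

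## 1 Introduction

A generative model for relational data defines a distribution $Q^{(n)}$ on the structures of each size $n$. It is projective if these distributions are exchangeable and are marginals of one another, so that the probability of a query does not depend on the domain size. Jaeger and Schulte [2020] showed that the projective families are those generated by a class of latent variable models, which they call AHK models after Aldous, Hoover and Kallenberg.

An AHK model is given by arbitrary measurable functions. Knowledge about a domain, in contrast, is finite, and typically concerns frequencies of substructures of a small size $k$. This is the setting both of relational marginal problems [Kuželka et al., 2018] and of the random worlds method [Bacchus et al., 1996]. The representation theorem leaves three questions about this setting open.

1. Which models, and which classes of models, can finite statistical knowledge single out?
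2. Can one decide whether given frequencies are realizable in large domains, and compute a model that fits them?
3. Which models does the random worlds method select when the signature is not unary?

In this paper we answer all three. Our main result concerns the first. The models of a finite knowledge base form an effectively closed class, which means that an algorithm can enumerate the finite observations that exclude membership. We prove that, once auxiliary relations are allowed, there is no other restriction. For example, every computable graphon model is pinned down by finitely many rational linear equations between frequencies of four-element substructures.

The answer to the second question is negative from $k=3$ on. The answer to the third is that the random worlds method produces every projective family that the double limit in its definition permits. This yields a precise form of the suggestion of Grove et al. [1994] that maximum entropy does not describe the method beyond unary signatures.

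## 2 Related Work

**Projectivity and random worlds.** Jaeger and Schulte [2020] characterize realizable frequencies by the existence of an AHK representation. They ask for effectively representable model classes and for principles of model selection. Weitkämper [2021] studies which projective families are expressible by probabilistic logic programs. For unary signatures, Grove et al. [1994] relate random worlds to maximum entropy. Alvarado et al. [2024] pursue a large deviation approach for symmetric relations. Grove et al. [1996] prove undecidability results for asymptotic probabilities conditioned on first-order sentences. Our knowledge bases contain only frequencies of quantifier-free formulas, which finite worlds need satisfy only approximately.

**Finite forcibility.** A graphon is finitely forcible if finitely many subgraph densities determine it [Lovász and Szegedy, 2011]. The closest predecessor of our main theorem is the result of Cooper et al. [2018] that every graphon is a subgraphon of a finitely forcible one. Grzesik et al. [2020] extend that technique to force certain infinite families. From this work we borrow geometrically shrinking parts, the storage of bits in densities, and the use of a 4-cycle count to exclude finer structure.

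Those results use a single graph relation, which ours do not. On the other hand, our theorem covers every arity and every effectively closed class, has an exact converse, and attains the optimal substructure size. From arity three on there are latent variables attached to sets of elements, and these cannot be captured by coordinates on vertices.

**Computability.** Theorem 1 is a probabilistic analogue of the theorems of Kleene [1952] on finite axiomatizability, Higman [1961] on finitely presented groups, and Hochman [2009] on shifts of finite type. Hatami and Norine [2011] proved that validity of linear inequalities between subgraph densities is undecidable. Realizability is a different problem, because the input must list all frequencies, and these would normally depend on the computation being encoded. We remove that dependence with the zero-knowledge proof for 3-colorability of Goldreich et al. [1991].

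We also use weak regularity [Frieze and Kannan, 1999], octahedral norms [Gowers, 2007], and squares of rooted densities [Razborov, 2007].

## 3 Background

### 3.1 Basic Definitions

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. A *signature* $S$ is a nonempty set of relation symbols of positive arity, finite unless stated otherwise. An *$n$-world* is an $S$-structure on $[n]$, and small worlds are called *worldlets*. All formulas are quantifier-free and may contain equality.

A family $Q=(Q^{(n)})_n$ of distributions on $n$-worlds is *projective* if each $Q^{(n)}$ is invariant under permutations and is the marginal of $Q^{(n+1)}$. It then defines a random world on $\{1,2,\dots\}$. We write $Q(\varphi)$ for the probability of $\varphi(1,\dots,k)$. If $S\subseteq S'$, forgetting the additional relations turns a family over $S'$ into its *reduct* over $S$, of which it is an *expansion*.

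### 3.2 AHK Models

Let $U_e$ be independent uniform variables on $[0,1]$, indexed by the nonempty finite sets $e$ of elements. We write $U_{\subseteq I}$ and $U_{\subsetneq I}$ for those indexed by subsets and by proper subsets of $I$. An $m$-ary *observable* is a random function of $m$ distinct elements of the form
$$h(x_1,\dots,x_m)=H\big((U_{\{x_j:j\in J\}})_{\emptyset\ne J\subseteq[m]}\big),$$
with $H$ bounded and Borel. In an *AHK$^-$ model*, every atom is a $\{0,1\}$-valued observable of its distinct arguments. We call a family *ergodic* if it has such a model, and denote the set of ergodic families by $\mathcal E(S)$.

**Fact 1** [Kallenberg, 2005, Chapter 7]. *A projective family is ergodic if and only if formulas about disjoint sets of elements are independent. Every projective family is a mixture of ergodic ones. This also holds for countable signatures of bounded arity.*

For $k\ge\mathit{arity}(S)$, a distribution on $k$-worlds is *extendable* if it is the member $Q^{(k)}$ of a projective family. It is a *domain sampling distribution* if the family can be chosen ergodic. By Theorem 1 of Jaeger and Schulte [2020], these are respectively the expected worldlet frequencies of arbitrarily large random worlds, and the limits of worldlet frequencies of single worlds.

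### 3.3 Effective Notions

We identify $Q$ with the point $(Q(\varphi))_\varphi$ of the cube $[0,1]^{\mathbb N}$. It is *computable* if an algorithm approximates $Q(\varphi)$ to any requested precision. A subset of the cube, or of $\{0,1\}^{\mathbb N}$, is *effectively closed* if its complement is the union of a computably enumerable list of rational open boxes. By Fact 1, $\mathcal E(S)$ is effectively closed. We denote the halting problem by $\emptyset'$ and its Turing jump by $\emptyset''$.

**Fact 2** (see [Weihrauch, 2000]). *In these compact spaces, effective closedness is preserved by computable countable intersections, and by images and preimages under computable maps. Emptiness of an effectively closed set is semidecidable. A singleton is effectively closed if and only if its element is computable. All of this holds relative to any oracle.*

The next fact is the usual encoding of a non-halting Turing machine run as a tiling.

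**Fact 3** (see [Hanf, 1974]). *Let $\mathcal P$ be an effectively closed set of infinite words over a finite alphabet. One can compute a finite set of tiles, each carrying a letter, with horizontal and vertical matching conditions and a condition at the origin, such that $\mathcal P$ is the set of words on the bottom rows of tilings of $\mathbb N^2$.*

## 4 Statistical Knowledge Bases

**Definition 1.** A *statement* is an equation $\sum_i c_i\|\varphi_i\|=c_0$ with rational coefficients. A projective family $Q$ *satisfies* it if $\sum_i c_iQ(\varphi_i)=c_0$. A *knowledge base* is a finite set of statements. Its *width* is the largest number of variables in one of its formulas.

Thus a knowledge base of width $k$ is a system of linear equations for $Q^{(k)}$. In an ergodic family, $Q(\varphi)$ is the almost sure limiting frequency of $\varphi$. The ergodic models therefore describe the single large worlds of which the knowledge is true.

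**Definition 2.** A knowledge base over a signature $S'\supseteq S$ *specifies* the class $\mathcal C\subseteq\mathcal E(S)$ if $\mathcal C$ is the set of reducts of its ergodic models.

**Example 1.** For undirected graphs without loops, edge frequency $1/2$ and 4-cycle frequency $1/16$ specify the Erdős–Rényi family [Chung et al., 1989].

**Example 2.** Join $x$ and $y$ with probability $U_{\{x\}}U_{\{y\}}$. This family is computable. It cannot be specified without auxiliary relations, since a finitely forcible graphon of finite rank is a step function [Lovász and Szegedy, 2011].

## 5 A Representation Theorem

Our main result is the following.

**Theorem 1.** *Let $a=\max(2,\mathit{arity}(S))$ and $\mathcal C\subseteq\mathcal E(S)$. The following are equivalent.*

**(A)** *$\mathcal C$ is effectively closed.*

**(B)** *$\mathcal C$ is specified by a knowledge base.*

**(C)** *$\mathcal C$ is specified by a knowledge base of width at most $2a$, over a signature of arity $a$, whose projective models have as their reducts exactly the mixtures of members of $\mathcal C$.*

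The difficulty is that $\mathcal C$ may restrict the frequencies of worldlets of every size. We first add countably many relations that expose enough of the latent variables for statistics of bounded size to determine the whole family. Weak regularity lets us do this within an effectively closed set. We then compress these relations into finitely many, and let a Turing machine encoded in the world check their statistics. All proofs are in the appendix.

The width cannot be reduced.

**Proposition 1.** *Let $\mathit{arity}(S)=a\ge2$. No knowledge base of width less than $2a$, with auxiliary relations of any arity, specifies the family in which all ground atoms are independent fair coins.*

Theorem 1 and Fact 2 give at once:

**Corollary 1.** *An ergodic family is specified by a knowledge base if and only if it is computable.*

This covers Example 2, Gaussian latent space models with computable parameters, and their analogues of higher arity. If the frequencies may be arbitrary real numbers, computability is not needed.

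**Corollary 2.** *For every $S$ there is a finite $S'\supseteq S$ of arity $a$ with the following property. For every $Q\in\mathcal E(S)$, there is a domain sampling distribution on the $2a$-worlds of $S'$ all of whose projective extensions have reduct $Q$.*

## 6 Extendability and Random Worlds

### 6.1 Extendability

We next consider knowledge that consists of a complete worldlet distribution.

**Theorem 2.** *Let the input be a signature of arity at most two and a rational exchangeable distribution $Q^{(k)}$.*

1. *For $k=2$, it is decidable whether $Q^{(k)}$ is extendable, and whether it is a domain sampling distribution.*
2. *For $k=3$, both problems are $\Pi^0_1$-complete, and hence undecidable.*
3. *Some rational domain sampling distribution $Q^{(3)}$ has no computable projective extension.*

### 6.2 Random Worlds

Following Bacchus et al. [1996], the value of $\|\varphi(x_1,\dots,x_k)\|$ in an $n$-world is the fraction of tuples in $[n]^k$ that satisfy $\varphi$. Let $\Pr_n^\tau$ be the uniform distribution on the $n$-worlds that satisfy every statement of a knowledge base up to an error of $\tau$.

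**Definition 3.** A knowledge base over $S'\supseteq S$ has the *random worlds limit* $Q$ on $S$ if, for every $\tau>0$, the distribution $\Pr_n^\tau$ exists for all large $n$, and for every $S$-formula $\varphi$
$$\lim_{\tau\to0}\ \limsup_{n\to\infty}\ \big|{\Pr}_n^\tau(\varphi(1,\dots,k))-Q(\varphi)\big|=0 .$$

**Theorem 3.** *A family over $S$ is the random worlds limit of a knowledge base if and only if it is projective and computable from $\emptyset''$. If it is ergodic and computable, a knowledge base as in Theorem 1 (C) suffices.*

## 7 Discussion

Theorem 2 limits model selection. No selection principle can always return a computable model that fits given realizable frequencies exactly. Already for three-element worldlets there may be no such model.

Theorem 3 limits variational descriptions of the random worlds method. Let $H\ge0$ be the infimum of a computable sequence of computable functions of $Q$. An example is the entropy rate $\inf_{n\ge a}\mathrm{Ent}(Q^{(n)})/\binom na$ for a signature of arity $a$. The models of a consistent knowledge base with $H\ge q$ form an effectively closed set, uniformly in $q$. By Fact 2, the maximum of $H$ is computable from $\emptyset'$, and the set of maximizers is effectively closed relative to $\emptyset'$. If the maximizers agree on a query, their common answer is therefore computable from $\emptyset'$.

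Now apply Theorem 3 to independent coin flips whose bias is computable from $\emptyset''$ but not from $\emptyset'$. The resulting degree of belief exists, and maximizing no functional of this kind determines it.

Our constructions establish expressive power and make no claim to efficiency. They determine the reduct, while the auxiliary relations may have several distributions. The general construction for Theorem 3 also uses equality and an auxiliary relation of high arity.

## 8 Conclusion

Finite statistical knowledge specifies exactly the effectively closed classes of ergodic projective models, and worldlets of twice the arity are necessary and sufficient for this. Exact realizability is undecidable at worldlet size three, and the random worlds limits are the projective families computable from $\emptyset''$. It remains open which classes can be specified at widths below $2a$, and which random worlds limits occur when all relations are binary.

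# Appendix

## A Octahedra

For an $m$-ary observable $h$ with $m\ge2$, take $2m$ distinct elements $x_j^0,x_j^1$ and write $x^\epsilon=(x_1^{\epsilon_1},\dots,x_m^{\epsilon_m})$, with $x^0=(1,\dots,m)$. Define
$$\mathrm{oct}(h)=E\prod_{\epsilon\in\{0,1\}^m}h(x^\epsilon),\qquad h^*=E\Big[\prod_{\epsilon\ne0}h(x^\epsilon)\,\Big|\,U_{\subseteq[m]}\Big].$$
Observables without arguments are evaluated at $(1,\dots,m)$, and formulas are identified with their indicators. A *cylinder* is an event $A_1\cap\dots\cap A_m$ with $A_j\in\sigma(U_{\subseteq[m]\setminus\{j\}})$.

**Lemma 1.**

(a) *Every cylinder $A$ satisfies $|E\,h1_A|\le\mathrm{oct}(h)^{1/2^m}$. If $|h|\le1$, some cylinder satisfies $|E\,h1_A|\ge2^{-m}\mathrm{oct}(h)$.*

(b) *$\mathrm{oct}(h)=0$ if and only if $E[h\mid U_{\subsetneq[m]}]=0$.*

(c) *If $E[(f-g)g^*]=0$, then $\mathrm{oct}(f)\ge\mathrm{oct}(g)$. Equality implies $E[f-g\mid U_{\subsetneq[m]}]=0$.*

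*Proof.* Condition on the variables whose index contains neither $x_j^0$ nor $x_j^1$. The factors involving $x_j^0$ are then independent of those involving $x_j^1$. Applying Cauchy–Schwarz for $j=1,\dots,m$ gives Gowers' inequality
$$\Big|E\prod_\epsilon h_\epsilon(x^\epsilon)\Big|\le\prod_\epsilon\mathrm{oct}(h_\epsilon)^{1/2^m}.$$
Expanding $\mathrm{oct}(f+g)$ then shows that $\mathrm{oct}^{1/2^m}$ is a seminorm.

(a) Apply Cauchy–Schwarz $m$ times to $E\,h1_A$. Step $j$ doubles the element $j$ and discards the copies of $1_{A_j}$, which do not involve it. This gives the first claim.

For the second, fix the variables outside $U_{\subseteq[m]}$ so that the conditional expectation of the octahedral product is at least $\mathrm{oct}(h)$. Each factor with $\epsilon\neq0$ misses some $j\in[m]$. The product therefore has the form $h\prod_j\phi_j$, where $|\phi_j|\le1$ and $\phi_j$ depends only on $U_{\subseteq[m]\setminus\{j\}}$. Split each $\phi_j$ into its positive and negative parts, and write these as averages of indicators.

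(b) This follows from (a), because cylinders span a dense subspace of $L^2(U_{\subsetneq[m]})$.

(c) The polynomial $s\mapsto\mathrm{oct}(g+s(f-g))$ is convex. Its derivative at $0$ is $2^mE[(f-g)g^*]=0$, so it has a minimum there. If it has the same value at $1$, it is constant on $[0,1]$. Its coefficient of $s^{2^m}$, which is $\mathrm{oct}(f-g)$, then vanishes, and (b) applies. ∎

## B Regular Expansions

Put $w_i=2^{-i-1}$. Let $S^+$ consist of $S$ and new $m$-ary symbols $C_i^m$ for $1\le m<a$ and $i\in\mathbb N$. We call these *labels*, and apply them only to distinct arguments.

For $m<a$, the *basic formulas of order $m$* are the formulas $C^m_i(x_1,\dots,x_m)$, with weights $w_i$. The basic formulas of order $a$ are the finitely many complete truth assignments to the atoms that use all of $x_1,\dots,x_a$, each with weight 1. These mention only symbols of $S$.

For $M\in\mathcal E(S^+)$ and $2\le m\le a$, let $o_m(M)\in[0,1]$ be the weighted sum of $\mathrm{oct}(f)$ over the basic formulas $f$ of order $m$. The *table* of $M$ lists $M(\psi)$ for all formulas $\psi(x_1,\dots,x_a)$ that contain at most $a+1$ different labels.

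### B.1 Construction

We use two kinds of tasks. Each reserves the next unused labels of the required arity and imposes a condition.

- *Definition task.* Given $m<a$ and atoms $\alpha,\beta$ with variables among $x_1,\dots,x_m$, reserve an $m$-ary label $C$. Require that $C(x_1,\dots,x_m)\leftrightarrow\neg(\alpha\wedge\beta)$ has probability one.
- *Approximation task.* Given a basic formula $f$ of order $m\ge2$ and an integer $r\ge1$, reserve $(m-1)$-ary labels $C_{l,j}$ for $l\in[4^mr^2]$ and $j\in[m]$. Require that $\mathrm{oct}(f-g)\le1/r$ for some $[0,1]$-valued function $g$ of the atoms $C_{l,j}(x_1,\dots,x_{j-1},x_{j+1},\dots,x_m)$.

By dovetailing, fix a computable schedule of all tasks in which the given formulas of each task mention only labels reserved earlier. Call $M\in\mathcal E(S^+)$ *regular* if it meets all the conditions.

The connective $\neg(\alpha\wedge\beta)$ generates all Boolean functions. The definition conditions therefore make every formula in $m<a$ variables equivalent to a basic formula of order $m$, the same one in all families that meet them.

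**Lemma 2.** *The regular families form an effectively closed set. Every $Q\in\mathcal E(S)$ has a regular expansion.*

*Proof.* The quantity $\mathrm{oct}(f-g)$ is a polynomial in the finitely many values of $g$ and finitely many coordinates of $M$. Its minimum over $g$ is a computable function of $M$. All conditions are therefore uniformly effectively closed.

Take an AHK$^-$ model of $Q$ and interpret the labels as observables in the order of the schedule. A definition task prescribes its label. For an approximation task, start with $g_0=Ef$. If $\mathrm{oct}(f-g_{l-1})>1/r$, Lemma 1(a) gives a cylinder $A=\bigcap_jA_j$ with
$$|E(f-g_{l-1})1_A|>2^{-m}/r .$$
Interpret $C_{l,j}$ by $A_j$, and let $g_l$ be the conditional expectation of $f$ given all events chosen so far for this task. Since $E(f-g_{l-1})1_A=E(g_l-g_{l-1})1_A$, we obtain
$$Eg_l^2-Eg_{l-1}^2=E(g_l-g_{l-1})^2>4^{-m}r^{-2}.$$
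The process stops within $4^mr^2$ steps. The remaining reserved labels are taken to be empty. ∎

### B.2 Rigidity

Let $D_e$ collect the truth values of the atoms whose set of arguments is exactly $e$, and let $\mathcal V_m=\sigma(D_e:e\subsetneq[m])$. Consider an AHK$^-$ model that meets the definition conditions. Call it *transparent at order $m$* if
$$E[f\mid U_{\subsetneq[m]}]=E[f\mid\mathcal V_m]$$
for all basic $f$ of order $m$. This is automatic for $m=1$.

Transparency extends from basic formulas to all bounded functions of $D_{[m]}$. It says that, for $|e|=m$, the conditional law of $D_e$ given all variables other than $U_e$ depends only on $(D_{e'})_{e'\subsetneq e}$. The kernel is determined by the $m$-element marginal.

**Lemma 3.** *Suppose the model is transparent at all orders up to $l$. Then the joint law of $(D_e)_{|e|\le l}$ is determined by the $l$-element marginal. If $F$ is a bounded function of finitely many of these $D_e$, then $E[F\mid U_{\subseteq I}]$ is a function of those with $e\subseteq I$.*

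*Proof.* Integrate out the variables $U_e$ with $e\not\subseteq I$ one at a time, larger sets first. When $U_e$ is reached, it enters the integrand only through $D_e$. By transparency, integrating it out applies the kernel and again gives a function of the remaining $D_{e'}$. This proves the second claim. The case $I=\emptyset$ gives the first. ∎

**Lemma 4.** *Let $M$ be regular, and let $M'\in\mathcal E(S^+)$ have the same table. Let $2\le m\le a$. If $o_l(M')=o_l(M)$ for $2\le l<m$, then $o_m(M')\ge o_m(M)$. If equality holds for all $m$, then $M'=M$.*

*Proof.* Fix AHK$^-$ models of both families.

First, $M$ is transparent at every order. For a basic $f$ of order $m\ge2$, regularity gives $\mathcal V_m$-measurable functions $g_r$ with values in $[0,1]$ and $\mathrm{oct}(f-g_r)\to0$. By Lemma 1(a), $g_r$ converges weakly in $L^2$ to $E[f\mid U_{\subsetneq[m]}]$. The subspace $L^2(\mathcal V_m)$ is weakly closed, so it contains the limit.

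Second, $M$ and $M'$ have the same $a$-element marginal. A definition condition contains at most $3\le a+1$ labels, so it is recorded in the table and holds in $M'$. In a conjunction of literals in $x_1,\dots,x_a$, divide the literals that omit some variable into $a$ groups according to an omitted variable. Each group is equivalent to a single label. The conjunction is thus equivalent, in both families, to one formula of the table.

Now suppose inductively that $M'$ is transparent at all orders below $m$. By Lemma 3, $(D_e)_{|e|<m}$ has the same law in both families. For a basic $f$ of order $m$, the function $g=E[f\mid\mathcal V_m]$ is the same function of these data in both. Hence
$$\mathrm{oct}_{M'}(g)=\mathrm{oct}_M(g)=\mathrm{oct}_M(f).$$
The last equality follows from transparency of $M$, by integrating out the variables indexed by the $2^m$ sets $x^\epsilon$.

In $M'$, the function $g^*$ is $\mathcal V_m$-measurable by Lemma 3, so $E[(f-g)g^*]=0$. Lemma 1(c) gives $\mathrm{oct}_{M'}(f)\ge\mathrm{oct}_M(f)$. Summing with the positive weights gives $o_m(M')\ge o_m(M)$.

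If equality holds, it holds for each $f$, and Lemma 1(c) shows that $M'$ is transparent at order $m$. When the induction reaches $a$, Lemma 3 gives $M'=M$. ∎

## C Proofs for Section 5

### C.1 Rules and Identities

A *rule* $\varphi$ is the statement $\|\neg\varphi\|=0$. It says that $\varphi$ holds almost surely for all distinct arguments.

For disjoint tuples $x,y$ in an AHK$^-$ model, put $\langle\varphi\rangle_y=\Pr(\varphi(x,y)\mid U_{\subseteq x})$. For a single variable $y$, this is almost surely the limiting frequency of the $y$ that satisfy $\varphi(x,y)$. An *identity* requires $\sum_ic_i\langle\varphi_i\rangle_y=0$ almost surely. Taking the expected square turns it into the equivalent statement
$$\sum_{i,j}c_ic_j\,\|\varphi_i(x,y)\wedge\varphi_j(x,y')\|=0,$$
of width $|x|+2|y|$.

Call a list of statements *one-sided* if, in each of them, the left side is at least the right side for every ergodic family that satisfies the preceding ones. Rules and identities always have this property. By induction along the list, a mixture of ergodic families satisfies a one-sided list if and only if almost all its components do.

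### C.2 Numbers and Computation

**Lemma 5.** *There are rules and identities of width at most 3, over symbols $\preceq$, $\mathrm{Zero}$ and $\mathrm{Succ}$, that hold in an AHK$^-$ model exactly when there is an $\mathbb N$-valued function $\nu(x)$ of $U_{\{x\}}$ with $\Pr(\nu=i)=w_i$ such that, almost surely for distinct $x,y$,*
$$x\preceq y\iff\nu(x)\le\nu(y),\qquad \mathrm{Zero}(x)\iff\nu(x)=0,\qquad \mathrm{Succ}(x,y)\iff\nu(y)=\nu(x)+1 .$$

*Proof.* Require $\preceq$ to be a total preorder, with equivalence $\sim$ and strict part $\prec$. Impose $\langle x\sim y\rangle_y=\langle x\prec y\rangle_y$, and put $v(x)=\langle x\preceq y\rangle_y$.

If $v(x)=0$, then $x$ is almost surely the unique maximum of the infinite world. By exchangeability this has probability zero. So the class of $x$ has frequency $v(x)/2>0$. Comparing frequencies now shows that $x\preceq y$ if and only if $v(x)\ge v(y)$.

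The $v(x)$ are independent and identically distributed. For two copies $v,v'$ we have
$$\Pr(v'\le v\mid v)=v,\qquad \Pr(v'=v\mid v)=v/2 .$$
Their law is therefore purely atomic, with finitely many atoms above any positive bound. The largest atom is 1, and the atom following $v$ is $v/2$. Put $\nu=-\log_2v$.

Finally, add the rules
$$\mathrm{Zero}(x)\to x\preceq y,\qquad \mathrm{Succ}(x,y)\to x\prec y\wedge\neg(x\prec z\prec y),$$
and the identities $\langle\mathrm{Zero}(y)\rangle_y=1/2$ and $2\langle\mathrm{Succ}(x,y)\rangle_y=\langle x\sim y\rangle_y$. The rules make the two relations subsets of the intended ones, and the identities give them full measure in these. The intended relations clearly satisfy all requirements. ∎

We call $\nu(x)$ the *level* of $x$. Suppose the rule $z\sim z'\to(\varphi(x,z)\leftrightarrow\varphi(x,z'))$ holds. Given $U_{\subseteq x}$, the pairs $(\nu(z),\varphi(x,z))$ are independent and identically distributed over $z$. So the rule forces $\varphi$ to be almost surely constant on each level, that is,
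$$\varphi(x,z)=\varphi_{\nu(z)}(x)\quad\text{for observables }\varphi_0,\varphi_1,\dots\tag{1}$$

A *level relation* is a unary or binary relation on which such a rule is imposed in each argument. By applying (1) to each argument in turn, it is given by a deterministic relation on $\mathbb N$. Every tuple of levels, with or without repetitions, has positive probability. Rules about level relations therefore express exactly the corresponding universal sentences about $\mathbb N$, with $\sim$ as equality.

**Lemma 6.** *Let $\mathcal P$ be an effectively closed set of interpretations on $\mathbb N$ of finitely many unary and binary symbols. There are rules of width at most 4, using further level relations, that can be satisfied exactly when the given level relations lie in $\mathcal P$.*

*Proof.* Enumerate $\mathbb N^2$ as $(i_n,j_n)$, starting at $(0,0)$. The successor of $(i,j)$ is $(i+1,j-1)$ if $j>0$, and $(0,i+1)$ otherwise. Introduce level relations $L_1(n,i)$, $L_2(n,j)$ and $J(n)$, intended to mean $i_n=i$, $j_n=j$ and $j_n=0$.

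Require that $L_1,L_2$ are partial functions with value 0 at 0, and that $J(n)\leftrightarrow L_2(n,0)$. Each of the four cases of the recursion is a rule with at most four variables, for example
$$\neg J(n)\wedge L_1(n,i)\wedge\mathrm{Succ}(n,n')\wedge\mathrm{Succ}(i,i')\to L_1(n',i').$$
By induction on $n$, these rules force the intended meaning.

For each given binary $A$, the rule $L_1(n,i)\wedge L_2(n,j)\to(A'(n)\leftrightarrow A(i,j))$ copies it into a unary $A'$. This turns $\mathcal P$ into an effectively closed set of words. Apply Fact 3, with one binary level relation per tile. The matching conditions need three variables. The conditions that each cell has one tile, that the origin is correct, and that the bottom row spells the word need at most two. ∎

### C.3 Proof of Theorem 1

**(C) ⇒ (B)** is trivial.

**(B) ⇒ (A).** The ergodic models of a knowledge base form an effectively closed set, and taking reducts is a coordinate projection. Apply Fact 2.

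**(A) ⇒ (C).** Let $\mathcal R$ be the set of regular families with reduct in $\mathcal C$. By Lemma 2, it is effectively closed and its set of reducts is $\mathcal C$. We build the knowledge base in five steps, recording what each forces in an ergodic model.

*Step 1: levels and labels.* Take the statements of Lemma 5. For $1\le m<a$, add a relation $C^m(x_1,\dots,x_m,z)$ and the rule that it is invariant under $\sim$ in $z$. By (1), it defines observables $C_i^m$. Together with the relations of $S$, these form a family $M'\in\mathcal E(S^+)$. Our aim is to force $M'\in\mathcal R$.

Fix a computable bijection $(\pi_1,\dots,\pi_{a+1}):\mathbb N\to\mathbb N^{a+1}$. Use Lemma 6 to force level relations $\Pi_j$ to be the graphs of the $\pi_j$. Add $(m+1)$-ary relations $F^{m,j}$ and the rules
$$\Pi_j(z,z')\to\big(F^{m,j}(x,z)\leftrightarrow C^m(x,z')\big).$$
Then $F^{m,j}(x,z)=C^m_{\pi_j(\nu(z))}(x)$ almost surely.

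Let $\Psi$ consist of the Boolean combinations of $S$-atoms in $x_1,\dots,x_a$ and of atoms $F^{m,j}(x_{i_1},\dots,x_{i_m},z)$ with distinct $i_1,\dots,i_m\in[a]$. Up to equivalence, $\Psi$ is finite. On the event $\nu(z)=n$, a formula $\psi\in\Psi$ becomes an $S^+$-formula $\psi_n(x_1,\dots,x_a)$. Every formula of the table has this form.

*Step 2: stored statistics.* Add binary level relations $\mathrm{Bit}_\psi$ for $\psi\in\Psi$, and unary ones $\mathrm{Bit}_m$ for $2\le m\le a$. They are binary expansions of the numbers
$$p_{\psi,n}=\sum_iw_i\,\mathrm{Bit}_\psi(n,i),\qquad q_m=\sum_iw_i\,\mathrm{Bit}_m(i).$$
Consider the following condition on the bits:
$$\text{some }M\in\mathcal R\text{ has } M(\psi_n)=p_{\psi,n}\text{ and }o_m(M)=q_m\text{ for all }\psi,n,m.\tag{2}$$
It defines a computable preimage of a computable image of $\mathcal R$, so it is effectively closed. Impose it by Lemma 6, and let $M$ be a witness. The next steps compare the stored numbers with the statistics of $M'$.

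*Step 3: thinning.* Add a binary relation $T$, the identity $\langle T(y,z)\rangle_y=\langle y\sim z\rangle_y$, and then the statement
$$\|T(y,z)\wedge T(y,z')\wedge T(y',z)\wedge T(y',z')\|=1/49 .\tag{3}$$
The observable $g(y,z)=w_{\nu(z)}$ has $\mathrm{oct}(g)=(\sum_iw_i^3)^2=1/49$ and $g^*=g/7$. The identity gives $E[(T-g)g^*]=0$. By Lemma 1(c), statement (3) is one-sided and forces
$$E[T(y,z)\mid U_{\{y\}},U_{\{z\}}]=w_{\nu(z)}.\tag{4}$$

*Step 4: checking the table.* Write $x=(x_1,\dots,x_{a-1})$. For each $\psi\in\Psi$, add an $a$-ary relation $B_\psi$ and the identities
$$\langle\psi(x,y,z)\wedge T(y,z)\rangle_y=\langle B_\psi(x,y)\wedge y\sim z\rangle_y,\tag{5}$$
$$\langle B_\psi(x,z)\rangle_x=\langle\mathrm{Bit}_\psi(z,x_1)\rangle_x.\tag{6}$$
Their widths are $a+2$ and $2a-1$.

Take the expectation of (5) given $\nu(z)=n$. The formula $\psi_n(x,y)$ does not involve $U_{\{y,z\}}$, so by (4) the left side gives $w_nM'(\psi_n)$. The right side gives $\Pr(B_\psi(x,y),\,\nu(y)=n)$, which equals $w_np_{\psi,n}$ by (6). Hence $M'$ and $M$ have the same table.

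*Step 5: checking the octahedra.* For $m=2,\dots,a-1$, in this order, add
$$\Big\|\bigwedge_\epsilon C^m(x^\epsilon,z)\Big\|=\|\mathrm{Bit}_m(y)\|.$$
Finally, summing over the basic formulas $f$ of order $a$, add
$$\sum_f\Big\|\bigwedge_\epsilon f(x^\epsilon)\Big\|=\|\mathrm{Bit}_a(y)\| .$$
These statements say that $o_m(M')=q_m=o_m(M)$. By Lemma 4, they are one-sided and force $M'=M$.

Thus every ergodic model has its reduct in $\mathcal C$. All relations have arity at most $a$, and all statements have width at most $2a$.

*Every member of $\mathcal C$ occurs.* Given $Q\in\mathcal C$, take an AHK$^-$ model of a regular expansion $M$. Split each $U_e$ into two independent uniform variables. Use one for $M$, and call the other $U'_e$. Generate levels from the $U'_{\{x\}}$, define $C^m$ and $F^{m,j}$ from the labels of $M$, and store the statistics of $M$ in the bits. Then (2) holds, so the rules from Lemma 6 can be satisfied. Put
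$$T(y,z)\iff U'_{\{y,z\}}<w_{\nu(z)},$$
$$B_\psi(x,z)\iff U'_{\{x_1,\dots,x_{a-1},z\}}<\langle\psi_n(x,y)\rangle_y\quad\text{where }n=\nu(z).$$
Step 3 is satisfied. On $\nu(z)=n$, both sides of (5) equal $w_n\langle\psi_n(x,y)\rangle_y$, and both sides of (6) equal $M(\psi_n)$. Step 5 holds by the choice of the $q_m$.

*Mixtures.* The list of statements is one-sided, so its projective models are exactly the mixtures of its ergodic models. Their reducts are mixtures of members of $\mathcal C$. Every such mixture occurs, because probability measures lift along continuous surjections of compact metric spaces. ∎

### C.4 Proof of Proposition 1

Take an AHK$^-$ model, over any signature, whose reduct is the fair coin family. We construct another ergodic family with the same $(2a-1)$-element marginal and a different reduct.

Let $R\in S$ be $a$-ary, and let $h=\pm1$ according to the truth of $R(x_1,\dots,x_a)$. Then $\mathrm{oct}(h)=0$, so $E[h\mid U_{\subsetneq[a]}]=0$.

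Independently give every element a uniform color in $[a]$, and every $(a-1)$-set a uniform sign. For an $a$-set $e$ with all colors different, let $x(e)$ list it in color order, and let $\chi_e$ be the product of the signs of its $(a-1)$-subsets. Given the colors, the signs and $U_{\subsetneq e}$, draw $U_e$ with density $1+\chi_eh(x(e))$. Leave all other variables uniform, and apply the functions of the original model. The result is again an AHK$^-$ model, whose latent variables include the colors and signs.

Fix a set of fewer than $2a$ elements and their colors. The joint density of the $U$-variables on this set is the average over the signs of
$$\prod_e\big(1+\chi_eh(x(e))\big).$$
Expand the product. A nonempty collection of sets $e$ survives the averaging only if it covers every $(a-1)$-set an even number of times. Such a collection uses at least two elements of each color, which is impossible here. The density is therefore 1, and the marginal is unchanged.

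In the new model, $h(1,\dots,a)=\chi_{[a]}$ whenever each $j\in[a]$ has color $j$. Its conditional expectation given the latent variables of proper subsets is thus nonzero. By Lemma 1(b), $\mathrm{oct}(h)>0$, so the reduct has changed. ∎

### C.5 Proof of Corollary 2

For $X\subseteq\mathbb N$, let $\mathcal C^X$ consist of the ergodic families that avoid the $i$-th rational open box whenever $2i\in X$. The set of pairs $(X,Q)$ with $Q\in\mathcal C^X$ is effectively closed. Add a unary level relation $X$ to the construction, and use $\mathcal C^X$ in place of $\mathcal C$ in (2). This gives one fixed knowledge base.

Given $Q$, choose an infinite and co-infinite $X$ with $\mathcal C^X=\{Q\}$. The number $\theta=\sum_{i\in X}w_i$ has a unique binary expansion. Take the $2a$-element marginal of an ergodic model with this $X$.

Every projective extension of that marginal satisfies the knowledge base and the identity $\langle X(y)\rangle_y=\theta$. By one-sidedness, so do almost all its ergodic components. They all have the same $X$, and hence reduct $Q$. ∎

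## D Proofs for Section 6

### D.1 Proof of Theorem 2

*Part 1.* Let $A$ be the matrix of the joint law of $D_{\{1\}}$ and $D_{\{2\}}$. In an ergodic family, $A=pp^\top$ for a probability vector $p$. In a projective family, $A$ lies in the convex hull of such matrices.

These conditions are also sufficient. Generate the $D_{\{x\}}$ from the product or the mixture of products, and then the $D_{\{x,y\}}$ independently from their conditional laws under $Q^{(2)}$. By Carathéodory's theorem, both conditions are first-order statements about the real field, so they are decidable by Tarski's theorem.

*Part 2.* Both problems are in $\Pi^0_1$ by Fact 2. For hardness, start from a tile system. By Fact 3, the existence of a tiling is $\Pi^0_1$-hard. We construct a rational $Q^{(3)}$ that is a domain sampling distribution if a tiling exists, and is not extendable otherwise.

**The graph.** Express the tiling conditions as propositional clauses, with one variable for each cell and tile. Apply the standard reduction from satisfiability to 3-coloring, with one palette triangle and one gadget per variable and per clause. This gives an infinite graph $G$. Every proper 3-coloring of $G$ encodes a tiling, and every tiling is encoded by one.

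Each gadget is attached only to its own cell, adjacent cells and the palette, which we place at the origin. We can therefore index the vertices and edges of $G$ by *sites* $(i,j,\lambda)\in\mathbb N^2\times\Lambda$, where $\Lambda$ is a finite set of roles. Unused sites are incident to nothing. Incidence is a Boolean combination of conditions on the roles and of conditions that coordinates are zero, equal or consecutive.

**The distribution.** Give each element four independent attributes: two levels as in Lemma 5, a uniform role, and a uniform class out of six. The first three determine its site. The *scaffold* relations are two copies of the symbols of Lemma 5, a unary predicate for each role, and the equivalence $\equiv$ of being in the same class. The classes themselves have no names.

Say that $x$ is *attached* to $y$ if $x\equiv y$ and the site of $x$ is an endpoint of the edge at the site of $y$. This is a formula in the scaffold relations. Add binary relations $K_1,K_2,K_3$. Exactly one of them holds on each attached pair, giving it a color, and none holds on other pairs.

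Three elements contain at most two attached pairs. If there are two, they share an element. Define $Q^{(3)}$ by drawing the scaffold and then coloring as follows.

- If all attached pairs have the same vertex site, give them one uniformly random color.
- Otherwise their vertex sites are the two endpoints of an edge. Give them a uniformly random pair of different colors.

This distribution is exchangeable. Its probabilities are finite sums of products of geometric series, so they are rational and can be computed from the tile system.

**If a tiling exists,** take a proper coloring of $G$, and assign the six permutations of the colors to the six classes. Give an attached pair $(x,y)$ the color of the site of $x$, permuted according to the class of $x$. This is an AHK$^-$ model. Given the sites and scaffold relations of three elements, the class containing the attached pairs is uniform. The three-element marginal is therefore $Q^{(3)}$.

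**If $Q^{(3)}$ is extendable,** consider any projective extension. Almost all its ergodic components satisfy the rules and identities of width 3 that hold under $Q^{(3)}$. By Lemma 5, every element has two levels, and thus a cell and a site.

Let $\mathrm{Same}(x,y)$ say that $x$ and $y$ have the same class and cell. The following identities hold in the scaffold, and hence in these components:
$$\langle x\equiv y\wedge\mathrm{Zero}_1(y)\wedge\mathrm{Zero}_2(y)\rangle_y=1/24,$$
$$2\langle x\equiv y\wedge\mathrm{Succ}_1(x,y)\wedge x\sim_2y\rangle_y=\langle\mathrm{Same}(x,y)\rangle_y,$$
$$|\Lambda|\,\langle\mathrm{Same}(x,y)\wedge y\text{ has role }\lambda\rangle_y=\langle\mathrm{Same}(x,y)\rangle_y.$$
So does the second identity with the coordinates exchanged. By induction on $i+j$, every class in the infinite world contains elements of every site $(i,j,\lambda)$.

Two attached pairs that share an element and have the same vertex site have the same color. Within a class, any two attached pairs $(x,y)$ and $(x',y')$ with the same vertex site are linked through $(x,y')$. Each vertex site thus has one color in that class. The endpoints of an edge have different colors. So almost surely every class displays a proper coloring, and a tiling exists.

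*Part 3.* Take disjoint computably enumerable sets $A_0,A_1$ with no computable separator. Apply Fact 3 and the construction above to the nonempty effectively closed set of binary words that are $0$ on $A_0$ and $1$ on $A_1$. The resulting $Q^{(3)}$ is a domain sampling distribution.

Bit $n$ of the encoded word is determined by the colors of finitely many vertex sites. We can compute a formula $\gamma_n$ saying that its variables occupy, within one class, these sites and an edge site incident to each. Further variables identify the levels by successor chains from zero. We can also compute a formula $\delta_n$ saying that the displayed colors encode the bit 1.

In any extension $Q$ we have $Q(\gamma_n)>0$. The ratio $Q(\gamma_n\wedge\delta_n)/Q(\gamma_n)$ is 0 for $n\in A_0$ and 1 for $n\in A_1$. If $Q$ were computable, approximating this ratio within $1/4$ would give a computable separator. ∎

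### D.2 Proof of Theorem 3

*Computable ergodic families.* Take the knowledge base of Theorem 1 (C) for $\{Q\}$. It has an ergodic model, so $\Pr_n^\tau$ exists for large $n$ by the law of large numbers. If $\tau_l\to0$ and $n_l\to\infty$, every limit point of the marginals of $\Pr_{n_l}^{\tau_l}$ is a projective model of the knowledge base. Its reduct is $Q$. By compactness, $Q$ is the random worlds limit.

*Necessity.* A random worlds limit $Q$ is projective because each $\Pr_n^\tau$ is exchangeable. For rational $q$, the inequality $Q(\varphi)>q$ is equivalent to
$$\exists q'\in\mathbb Q_{>q}\ \exists u_0\ \forall u\ge u_0\ \forall N\ \exists n\ge N:\quad {\Pr}_n^{1/u}(\varphi)\text{ is defined and exceeds }q'.$$
This condition is $\Sigma^0_3$, and so is the analogous one for $Q(\varphi)<q$. By Post's theorem, $Q$ is computable from $\emptyset''$.

*Sufficiency.* Let $Q$ be projective and computable from $\emptyset''$. Enumerate the equality-free $S$-formulas as $\varphi_1,\varphi_2,\dots$. By the limit lemma for real numbers [Zheng and Weihrauch, 2001], there is a computable array of rationals in $[0,1]$ with
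$$Q(\varphi_i)=\lim_u\lim_sq_{u,s}(i).$$
For each $u,s$, find by exhaustive search a list $\eta_1,\dots,\eta_{2^u}$ of $u$-worlds that minimizes
$$\sum_{i\le u}2^{-i}\,|m_{u,s}(i)-q_{u,s}(i)|,\qquad\text{where }m_{u,s}(i)=2^{-u}\sum_l\|\varphi_i\|_{\eta_l}.$$
For a list of independent samples from $Q^{(u)}$, the average frequency of each fixed $\varphi_i$ tends to $Q(\varphi_i)$ in $L^1$ as $u\to\infty$. Comparing with such a list and using dominated convergence gives
$$\lim_u\limsup_s|m_{u,s}(i)-Q(\varphi_i)|=0\quad\text{for every }i.\tag{7}$$

Consider the following polynomial-time algorithm. Its input is an ordered $n$-element set with unary predicates $P$ and $\mathrm{Coin}$.

1. Put $u=\lfloor n/|P|\rfloor$.
2. Spend $n$ steps computing the lists for $s=1,2,\dots$.
3. Use the first $u$ bits of $\mathrm{Coin}$ to select a world $\eta$ from the last completed list.
4. Output the $n$-world obtained by pulling $\eta$ back along reduction of positions modulo $u$.

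If $P$ is empty or no list is completed, the output has empty relations.

Introduce relations $\mathrm{Min}$, $\mathrm{Max}$ and $\mathrm{Next}$ for the order. The tableau construction of Fagin [1974] gives a universal sentence $\forall x\,\chi(x)$ with the following property. For large $n$, each input with the correct $\mathrm{Min},\mathrm{Max},\mathrm{Next}$ has exactly one expansion satisfying the sentence, and its $S$-part is the output. Uniqueness holds because the algorithm is deterministic. Include in $\chi$ that the order is linear and that these three relations contain only correct tuples.

Since $\|x=y\|=1/n$, the quantity
$$\begin{aligned}\Delta={}&\|\neg\chi\|+(\|\mathrm{Min}(x)\|-\|x=y\|)^2+(\|\mathrm{Max}(x)\|-\|x=y\|)^2\\&+\big(\|\mathrm{Next}(x,y)\vee(\mathrm{Max}(x)\wedge\mathrm{Min}(y))\|-\|x=y\|\big)^2\end{aligned}$$
vanishes exactly on these expansions. A product of frequencies is the frequency of a conjunction in disjoint variables. Hence $\Delta$ is an integer combination of frequencies of some width $k$, and it is either 0 or at least $n^{-k}$.

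Let $b$ be the largest arity used so far, and let $R$ be a new relation of arity $d=k+b+1$. The knowledge base consists of the two statements
$$\|P(x)\|=0,\qquad \|R(x_1,\dots,x_d)\|+\Delta=0 .$$
It has models of every large size.

Fix $\tau<1/3$. Given the other relations, the number of admissible $R$ is $N(\lfloor(\tau-\Delta)n^d\rfloor)$, where $N(j)=\sum_{0\le i\le j}\binom{n^d}{i}$. For $j\le n^d/3$ we have $N(j-1)\le N(j)/2$. A choice of the other relations with $\Delta>0$ therefore has at most $2^{-n^{b+1}}$ times the weight of one with $\Delta=0$. There are only $2^{O(n^b)}$ choices, so $\Pr_n^\tau(\Delta=0)\to1$.

Given $\Delta=0$, the order, $P$ and $\mathrm{Coin}$ are independent and uniform, subject to $|P|\le\tau n$. Thus $|P|/n$ tends to $\tau$ from below in probability, and $u=\lfloor1/\tau\rfloor$ with probability tending to one. For this $u$, the index $s(n)$ of the last completed list tends to infinity, and $\eta$ is uniform on that list. Frequencies of equality-free formulas in the output differ from those in $\eta$ by $o(1)$. By exchangeability,
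$${\Pr}_n^\tau(\varphi_i)=m_{\lfloor1/\tau\rfloor,\,s(n)}(i)+o(1).$$
Now (7) shows that $Q$ is the random worlds limit. ∎
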